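# Distributed Multilinear Multitask Learning without Resampling: Global Convergence and Sharp Per-Task Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task tensor linear regression (MTTLR), $K$ order-$N$ parameter tensors share their Tucker factors and have task-specific cores. The existing guarantee requires an accurate initialization and new samples at every iteration. Its sample size grows with up to the eighth power of the condition number $\kappa$. We give a distributed algorithm that reuses one batch and converges linearly from every starting point. For dimensions $d$, ranks $r$ and Gaussian designs, it needs $\tilde O(r^N+\nu dr/K+r\sqrt{\nu d^N/K})$ samples per task. Here $\nu$ measures how evenly the tasks use the shared directions, and it can equal one for arbitrarily large $\kappa$. The guarantee needs no signal-to-noise condition and allows overspecified ranks. Under the hypotheses of the existing theorem, or weaker ones, a refinement with a fixed number of further batches attains a per-task error governed by leverage scores. We prove a matching lower bound. In particular, the minimax worst-task error depends linearly on $\kappa$, whereas the earlier upper and lower bounds had factors $\kappa^2$ and $1$.

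## 1 Introduction

Multi-task learning (MTL) pools data from related problems. When each parameter is a tensor, a natural form of relatedness is a common subspace in every mode. Anonymous (2026) studies this structure under the name MTTLR. Task $k\in[K]$ holds

$$y_k=A_kx_k+\sigma\zeta_k,\qquad x_k=\operatorname{Vec}\big(\mathcal S_k^\star\times_1U_1^\star\times\cdots\times_NU_N^\star\big).\tag{1}$$

Each $U_n^\star\in\mathbb R^{d_n\times r_n}$ has orthonormal columns. All entries of $A_k\in\mathbb R^{m\times d_1\cdots d_N}$ and $\zeta_k\in\mathbb R^m$ are independent standard Gaussians. The tasks communicate with a server and keep their data.

The main result of that paper (its Theorems 2 and 3) is linear convergence of two alternating methods, D-AltMin-PGD and D-AltMin-P2GD, after a spectral initialization. It has three limitations. Each of the $T$ iterations consumes new samples, and the paper leaves the removal of this requirement open. The sample size contains factors $\kappa^4$ and $\kappa^8$. Finally, the error exceeds the lower bound by a factor of up to $\kappa^2\sqrt T$.

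Reusing samples is difficult when each task has fewer samples than the shared factors have parameters. A single design then has no restricted isometry property, and data-dependent factors can make the least-squares problem of some tasks singular. This leads to the following question.

*Can MTTLR be solved from one batch and an arbitrary start, with no cost for ill conditioning, and how accurately can each task be learned?*

Our contributions are as follows. The order $N$ is fixed throughout.

- We propose D-ERP, a distributed expand–refit–prune iteration. On one high-probability event, it contracts the error from every choice of factors (Theorem 1).
- We add a refinement whose per-task error has no factor $T$ and no explicit dependence on $\kappa$ (Theorem 2). The hypotheses of Anonymous (2026) imply ours up to constants.
- We prove a per-task lower bound and determine how the minimax rate depends on $\kappa$ (Theorem 3 and Corollary 1). We also show that low-degree tests need about $\sqrt{\nu d^N/K}$ samples per task (Proposition 1).

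| Guarantee | Samples per task | Worst-task squared error, in units of $\sigma^2/m$ |
|---|---|---|
| Anonymous (2026) | $\kappa^4r^{3/2}\sqrt{\frac{d^N}K}+\frac{\kappa^8dr^2}K+T\big(\frac{\kappa^4dr^2}K+r^N\big)$ | $T\big(\frac{\kappa^4dr}K+r^N+\log K\big)$ |
| Theorem 2, same assumption | $\kappa r^{3/2}\sqrt{\frac{d^N}K}+\frac{\kappa^4dr^2}K+r^N$ | $dr\min\{1,\frac{\kappa^2}K\}+r^N+\log K$ |
| Theorem 2, $\nu=O(1)$, any $\kappa$ | $r\sqrt{\frac{d^N}K}+r^N$ | $\frac{dr}K+r^N+\log K$ |
| Theorem 1, one batch | $r\sqrt{\frac{\nu d^N}K}+\frac{\nu dr}K+r^N$ | exact recovery when $\sigma=0$ |

Table 1: Guarantees for $N\ge2$, $d_n=d$ and $r_n=r$. In the table, $m$ counts all samples of a task. Logarithms of $m,K,d$ are suppressed in the middle column only.

## 2 Notations and Preliminaries

We identify a tensor with its vectorization $x$. Its mode-$n$ unfolding is $X_{(n)}$, and $G_n(x)=X_{(n)}X_{(n)}^\top$. The operator $Q_1\otimes\cdots\otimes Q_N$ applies $Q_n$ in mode $n$. All projectors are orthogonal, and $P^\perp=I-P$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_j(\cdot)$ for singular values, $M^\dagger$ for the pseudoinverse and $M_+$ for the positive part of a symmetric matrix. The constants $c,C$, and those hidden by $\lesssim$, depend only on $N$.

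Order the modes so that $n=1$ minimizes $r_n/d_n$, and put

$$D=\prod_nd_n,\quad R=\prod_nr_n,\quad p=\sum_nd_nr_n,\quad q=\frac{r_1D}{d_1},\quad L=2mKD,\quad h=p\log L.$$

Then $D\le qp\le Nr_{\max}^2D$. For $a\ge1$, define

$$M_a=R+\frac{ah}K+\sqrt{\frac{aqh}K}.$$

## 3 Related Works

**Shared multilinear representations.** The closest work is Anonymous (2026), whose model we adopt. The matrix case is also studied in arXiv:2510.22106 and by Magakyan et al. (2026). The latter treat noiseless data and reuse one batch for the factors, but draw new samples for the cores at every iteration. Their sample size is polynomial in two condition numbers. Its dimension dependence is $d/K$, which relies on the average task matrix being well conditioned. We allow this average to vanish, and Proposition 1 indicates that $d/\sqrt K$ is then the right order for efficient methods. Single-task tensor regression is analyzed by Han et al. (2022), Tong et al. (2022) and Luo & Zhang (2024).

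**Theory for MTL.** For vector parameters, Collins et al. (2021) and Nayer & Vaswani (2023) analyze alternating methods with resampling. The latter discuss why a direct net argument does not remove it. Ding et al. (2026) reuse samples, assuming that every design is a near-isometry on $\mathbb R^d$, which requires $m\ge d$. Niu et al. (2024) estimate the subspace from cross-products of independent statistics. Cai et al. (2026) remove the condition number from the subspace error for vector parameters.

**Techniques we build on.** Expanding, refitting and pruning is the pattern of CoSaMP (Needell & Tropp, 2009) and ADMiRA (Lee & Bresler, 2010). We process modes sequentially as in Vannieuwenhoven et al. (2012), and use the range finder of Halko et al. (2011). Controlling most blocks of data uniformly over a class is familiar from Lugosi & Mendelson (2020). Our pruning filter is related to the outlier removal of Dunagan & Vempala (2004). The refinement combines the cross-products of Niu et al. with tensor SVD (Zhang & Xia, 2018) and one-sided perturbation analysis (Cai & Zhang, 2018). The main new ingredient is a concentration bound that is uniform over the shared factors at every error scale, together with a pruning step that tolerates its exceptional tasks.

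## 4 Proposed Method

### 4.1 Model Quantities

Let $H_{n,k}=G_n(x_k)$ and $H_n=\sum_kH_{n,k}$, and assume that some $x_k$ is nonzero. The ranks are *exact* if $\operatorname{rank}H_n=r_n$ for all $n$. In that case, define

$$\sigma_{\min}^2=\min_n\sigma_{r_n}(H_n),\quad \sigma_{\max}^2=\max_n\|H_n\|,\quad\kappa=\frac{\sigma_{\max}}{\sigma_{\min}},\quad \mathrm{SNR}=\frac{\sigma_{\min}^2}{K\sigma^2}.$$

**Definition 1.** The *imbalance* $\nu\in[1,K]$ is the least number such that $H_{n,k}\preceq(\nu/K)H_n$ for all $n,k$. The *leverage* of task $k$ in mode $n$ is $\ell_{n,k}=\operatorname{tr}(H_n^\dagger H_{n,k})$. Put $\Lambda_k=\sum_nd_n\ell_{n,k}$ and $\Lambda=\max_k\Lambda_k$.

We always have $\sum_k\Lambda_k\le p$ and $\Lambda\le\nu p/K$. Assumption 1 of Anonymous (2026) is $\max_k\|x_k\|^2\le\mu^2\sigma_{\max}^2r_{\max}/K$ for a constant $\mu$. Since $\ell_{n,k}\le\|x_k\|^2/\sigma_{\min}^2$, it implies

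$$\nu\le\mu^2\kappa^2r_{\max},\qquad \ell_{n,k}\le\min\{r_n,\mu^2\kappa^2r_{\max}/K\}.\tag{2}$$

These bounds can be very loose. For $N\ge2$, diagonal cores with entries $\pm\lambda_1,\dots,\pm\lambda_r$ and task-dependent signs have $\nu=1$ for every spectrum.

A *frame* is a tuple $U=(U_n)$ of matrices with orthonormal columns, whose widths are either $(r_n)$ or $(\tilde r_n)$, where $\tilde r_n=\min\{7r_n,d_n\}$. Write $P_n=U_nU_n^\top$, $\bar U=\bigotimes_nU_n$ and $\Pi=\bar U\bar U^\top$. The local least-squares fit and the approximation error are

$$\hat x_k(U)=\bar U(A_k\bar U)^\dagger y_k,\qquad e_k=\Pi^\perp x_k,\qquad\mathcal E(U)=\frac1K\sum_k\|e_k\|^2.$$

### 4.2 Distributed Range Finding

Let $W\in\mathbb R^{d\times d}$ be a sum of symmetric matrices held by the tasks. If $s\ge d$, the routine $\mathrm{Range}(W,s)$ returns $I$. Otherwise, the server draws a Gaussian $\Omega\in\mathbb R^{d\times s}$ and runs $j$ steps of subspace iteration. It returns a rank-$s$ projector whose range contains that of $W^j\Omega$. Each step exchanges $O(ds)$ numbers with each task.

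Fix a failure level $\alpha\in(0,1/2)$. In iteration $t$ we take $j=\lceil C\log(d_{\max}(t+2)/\alpha)\rceil$. In Section 4.4 we use the value for $t=0$.

### 4.3 Distributed Expand–Refit–Prune: D-ERP

Set $b=\lfloor C_0h/m\rfloor$, where $C_0=C_0(N)$ is fixed in Appendix A.2. The method has no step size and does not use $\sigma$, $\kappa$ or $\nu$.

**Algorithm 1: one iteration $U^t\mapsto U^{t+1}$.**

1. *Residuals.* Task $k$ computes $u_k=y_k-A_k\hat x_k(U^t)$ and $g_k=A_k^\top u_k/m$, and sends $\|u_k\|$. The set $J$ consists of all tasks except the $b$ with largest $\|u_k\|$.

2. *Expand.* Put $\Gamma_0=I_D$. For $n=1,\dots,N$, compute and broadcast $V_n=\mathrm{Range}(W_n,6r_n)$, where
$$W_n=\sum_{k\in J}\Big(G_n(\Gamma_{n-1}g_k)-\frac{\operatorname{tr}\Gamma_{n-1}}{d_n}\frac{\|u_k\|^2}{m^2}I\Big).$$
Set $\Gamma_n=V_1\otimes\cdots\otimes V_n\otimes I\otimes\cdots\otimes I$.

3. *Refit.* Choose a frame $\tilde U$ of widths $(\tilde r_n)$ whose $n$-th range contains those of $U_n^t$ and $V_n$. Task $k$ computes $z_k=\hat x_k(\tilde U)$ and sends each $G_n(z_k)$, expressed in the basis $\tilde U_n$.

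4. *Prune.* For each mode $n$, write $\hat H_k=G_n(z_k)$ and $\hat H_S=\sum_{k\in S}\hat H_k$. If $b=0$, take $S=[K]$. Otherwise define
$$\operatorname{score}(k,S)=\operatorname{tr}\big(\hat H_k-\hat H_S/(2b)\big)_+,\qquad k\in S.$$
Start from $S_0=[K]$ and obtain $S_{i+1}$ from $S_i$ by deleting a task of highest score. Among $S_0,\dots,S_b$, let $S$ be the set whose highest score is smallest. Let $U_n^{t+1}$ consist of $r_n$ leading eigenvectors of $\hat H_S$.

The excluded tasks are selected anew in every iteration.

### 4.4 Refinement

The refinement uses two operations. $\mathrm{Fit}(U)$ returns $(\hat x_k(U))_k$, computed on one unused batch of $m$ samples per task.

$\mathrm{Sweep}(z,Q)$ takes pilot estimates $z_k$ and projectors $Q_n$. On each of two unused batches, task $k$ computes $z_k+A_k^\top(y_k-A_kz_k)/m$. Call the results $\tilde x_k$ and $\tilde x_k'$. With $Q_{-n}=\bigotimes_{i\ne n}Q_i$ and $\operatorname{sym}M=(M+M^\top)/2$, the output in mode $n$ is

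$$\mathrm{Range}\Big(\operatorname{sym}\sum_k\tilde X_{k,(n)}Q_{-n}(\tilde X'_{k,(n)})^\top,\ r_n\Big).$$

We identify this tuple of projectors with a frame.

**Algorithm 2 (ten batches in total).**

1. Run $T$ iterations of D-ERP on the first batch, and set $z=\mathrm{Fit}(U^T)$.
2. Set $Q=\mathrm{Sweep}(z,I)$ and $z'=\mathrm{Fit}(\mathrm{Sweep}(z,Q))$.
3. Return $\hat U=\mathrm{Sweep}(z',Q)$ and $(\hat x_k)_k=\mathrm{Fit}(\hat U)$.

## 5 Theoretical Guarantees

### 5.1 Guarantee of D-ERP

**Theorem 1.** *There are constants $C_1,C_2$, depending only on $N$, with the following property. Consider (1) with any $\sigma\ge0$ and ranks that need not be exact. Suppose that*

$$m\ge C_1(M_\nu+\log K).\tag{3}$$

*Run D-ERP on one batch from any frame $U^0$ of widths $(r_n)$, which may depend on the data. With probability at least $1-e^{-h}-\alpha$, for all $t\ge0$,*

$$\mathcal E(U^t)\le\rho^t\mathcal E(U^0)+\frac{2C_2\sigma^2M_1}m,\qquad\rho=\frac{C_2M_\nu}m\le\frac12.\tag{4}$$

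*If $\sigma=0$ and the ranks are exact, then $\hat x_k(U^t)$, computed on the same batch, converges linearly to $x_k$ for every $k$.*

**Sample Complexity.** Condition (3) does not involve the target accuracy or the noise level. For a given $\nu$, it does not involve the spectrum. When $\nu=O(1)$, the terms $R$ and $\nu h/K$ match the number of parameters per task up to a logarithm. The remaining term is discussed in Section 5.3.

**Statistical Error.** No lower bound on $\sigma_{\min}$ is needed. By Lemma 5, if also $m\gtrsim\log(K/\alpha)$, one call to Fit gives estimates with average squared error $O(\mathcal E(U^t)+\sigma^2(R+\log(K/\alpha))/m)$.

**Communication Complexity.** Each round exchanges $O(p)$ numbers per task, as in D-AltMin-P2GD. An iteration takes $O(\log(d_{\max}(t+2)/\alpha))$ rounds, so it costs a logarithmic factor more communication than an iteration of that method. All computations take polynomial time.

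### 5.2 Guarantee of the Refinement

**Theorem 2.** *Suppose that the ranks are exact, $\sigma>0$ and $\alpha\ge e^{-d_{\min}}$. Assume*

$$m\ge C\Big(M_\nu+\nu\Lambda+\log\frac K\alpha\Big),\qquad m\,\mathrm{SNR}\ge C\Big(R+\frac{d_{\max}}K+\sqrt{\frac DK}\Big),\tag{5}$$

*and take $T\ge\log_2\big(m\sum_k\|x_k\|^2/(K\sigma^2)\big)$. With probability at least $1-C\alpha$, Algorithm 2 satisfies, for all $k$ and $n$,*

$$\|\hat x_k-x_k\|^2\lesssim\frac{\sigma^2}m\Big(R+\Lambda_k+\log\frac K\alpha\Big),\qquad\|(I-\hat U_n\hat U_n^\top)U_n^\star\|^2\lesssim\frac{d_n}{mK\,\mathrm{SNR}}.\tag{6}$$

**Sample Complexity.** For constant $\mu$, (2) gives

$$M_\nu+\nu\Lambda\lesssim R+\frac{(\kappa^2\log L+\kappa^4)d_{\max}r_{\max}^2}K+\kappa r_{\max}^{3/2}\sqrt{\frac{D\log L}K}.$$

The $\log m$ in $\log L$ affects only the constant in (5), because the quantities multiplying it in $M_\nu$ are bounded by polynomials in $K,D$. Take $m$ to be the larger of the two batch sizes in Anonymous (2026), and $\alpha=d_{\max}^{-10}$. The sample and SNR conditions of Theorems 1 and 2 there then imply (5), up to constants.

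**Statistical Error.** The bounds (6) remove the factor $\kappa$ from the earlier subspace error. By (2), they also replace $\mu\kappa^2$ by at most $\mu\kappa$ in the per-task error. The total sample size is $10m$ for every $T$.

**Benefit of MTL.** The leverage terms average to $p/K$. The average squared error is therefore $O(\sigma^2(R+p/K+\log(K/\alpha))/m)$, with no factor $\mu$, $\kappa$ or $\nu$.

### 5.3 Lower Bounds for MTTLR

Fix a parameter family with exact ranks, and let $P_n^\star=U_n^\star U_n^{\star\top}$. Let $\mathcal N$ contain the families obtained by applying $I+E$ to all tasks in one mode $n$, where $E=(P_n^\star)^\perp EP_n^\star$ and $\|E\|\le1/2$. These maps preserve the ranks. They multiply each $\|x_k\|^2$, and each nonzero eigenvalue of each $H_i$, by a factor in $[1,5/4]$.

**Theorem 3.** *Suppose that $\sigma>0$ and $m\,\mathrm{SNR}\ge p/K$. For every $k$ and every estimator using $m$ samples per task,*

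$$\sup_{x'\in\mathcal N}\mathbb P_{x'}\Big(\|\hat x_k-x_k'\|^2\ge\frac{\sigma^2}{32Nm}\sum_n(d_n-r_n)\ell_{n,k}\Big)\ge\frac17.$$

When $d_n\ge2r_n$, the term $\Lambda_k$ in (6) is thus necessary for every task and near every such instance.

Let $\mathcal F$ be the class in Theorem 4 of Anonymous (2026). It consists of the exact-rank families whose stacked unfoldings have nonzero singular values in $[\sigma_{\min}/2,2\sigma_{\max}]$ and which satisfy that paper's Assumption 1 with $2\mu$.

**Corollary 1.** *Let $N,K\ge2$, $r_n=r\ge2$ and $d_n=d\ge2r$, and fix $\mu\ge1$. For large enough $d$ and $m$, and a sufficiently small constant failure probability, the minimax value of $\max_k\|\hat x_k-x_k\|^2$ over $\mathcal F$ has order*

$$\frac{\sigma^2}m\Big(r^N+\log K+dr\min\Big\{1,\frac{\kappa^2}K\Big\}\Big).$$

Finally we consider the square-root term in (3). Let $\sigma>0$ and $K_0\in[K]$. Under $\mathbb P$, take $x_k=\pm\beta\,v_1\otimes\cdots\otimes v_N$ for $k\le K_0$, and $x_k=0$ otherwise. The signs and the unit vectors $v_n$ are independent and uniform, so $\nu=K/K_0$. Under $\mathbb Q$, the responses have the same law but are independent of the designs.

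**Proposition 1.** *Suppose that $\chi=K(m+\Delta)^2\Delta^{N-1}/(\nu D)<1$. Every polynomial $f$ of degree at most $\Delta$ in the data satisfies*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\frac\chi{1-\chi}\operatorname{Var}_{\mathbb Q}f.$$

This adapts the single-task calculation of Luo & Zhang (2024). It is evidence that efficient methods need the order $\sqrt{\nu D/K}$ up to logarithms. It is not a lower bound for all algorithms, and it does not address the dependence on rank.

## 6 Conclusion

MTTLR can be solved from one batch and an arbitrary start, with a sample size governed by task imbalance. A fixed number of further batches gives the sharp per-task rate. The results are theoretical, and we report no experiments. They require Gaussian designs, their constants can be exponential in $N$, and each iteration uses logarithmically many rounds. Whether (6) is attainable with no held-out data at all remains open.

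# Appendices

Appendices A and B prove Theorems 1 and 2. Appendix C proves the lower bounds, and Appendix D collects technical lemmas.

## A Proof of Theorem 1

### A.1 Balance of the Residuals

**Lemma 1.** *For every frame and all $n,k$,*

$$\operatorname{tr}(P_n^\perp H_{n,k})\le\|e_k\|^2\le\sum_i\operatorname{tr}(P_i^\perp H_{i,k})\le N\nu\,\mathcal E(U).$$

*Proof.* We have the orthogonal decomposition

$$\Pi^\perp=\sum_nP_1\otimes\cdots\otimes P_{n-1}\otimes P_n^\perp\otimes I\otimes\cdots\otimes I.\tag{7}$$

The projector that applies $P_n^\perp$ in mode $n$ alone dominates the $n$-th summand and is dominated by $\Pi^\perp$. This gives the first two inequalities. For the third, use $H_{i,k}\preceq(\nu/K)H_i$ and then the first inequality summed over tasks. ∎

For a frame $U$, put

$$\tau_k^2=\sigma^2+\|e_k\|^2,\qquad\omega^2=\sigma^2+N\nu\mathcal E(U),\qquad\eta(U)=\frac Km\big(M_1\sigma^2+M_\nu\mathcal E(U)\big).$$

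We choose $C_1$ after $C_0$, large enough that (3) implies

$$16b\nu\le K,\qquad(K+1)^b\le e^h.\tag{8}$$

Lemma 1 gives $\tau_k\le\omega$ and $\sum_k\tau_k^4\lesssim K(\sigma^4+\nu\mathcal E^2)$. Together with (8) and $b\le C_0h/m$, this yields

$$R\sum_k\tau_k^2+h\omega^2+\Big(qh\sum_k\tau_k^4\Big)^{1/2}+\omega^2\sqrt{bqh}\lesssim m\eta,\qquad b\omega^2\lesssim\eta.\tag{9}$$

### A.2 Uniform Concentration Part

A *test projector* has the form $\Gamma=Q_1\otimes\cdots\otimes Q_n\otimes I\otimes\cdots\otimes I$, where $n\ge1$ and each $Q_i$ is a projector of rank at most $6r_i$. In particular, $\operatorname{tr}\Gamma\le6q$. For any frame, define $u_k,g_k,J$ as in Algorithm 1, and put

$$\Psi_k=A_k\Gamma A_k^\top-(\operatorname{tr}\Gamma)I_m,\qquad\phi_k=\frac{u_k^\top\Psi_ku_k}{m^2}=\|\Gamma g_k\|^2-\frac{\|u_k\|^2}{m^2}\operatorname{tr}\Gamma.$$

**Lemma 2.** *Under (3), with probability at least $1-e^{-h}$, the following hold for all frames $U$ simultaneously.*

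*(i) There is a set $B=B(U)$ with $|B|\le b$ such that*

$$\sum_{k\notin B}\|\hat x_k(U)-x_k\|^2+b\max_{k\notin B}\|\hat x_k(U)-x_k\|^2\le K\mathcal E(U)+C\eta(U).$$

*(ii) Every test projector satisfies*

$$\frac18\sum_{k=1}^K\|\Gamma e_k\|^2-C\eta(U)\le\sum_{k\in J}\phi_k\le6\sum_{k=1}^K\|\Gamma e_k\|^2+C\eta(U).$$

*Proof.* **Step 1: a net that covers every error scale.** Choose $F_n\in\mathbb R^{d_n\times r_n}$ with $F_nF_n^\top=H_n$. Let $s=s(U)=(\sigma^2+\mathcal E(U))^{1/2}$. When $s>0$, attach to $U$ the coordinates

$$\big((U_n)_n,\ (Y_n)_n,\ \sigma/s\big),\qquad Y_n=\frac{P_n^\perp F_n}{\sqrt K\,s}.$$

Lemma 1 gives $\|Y_n\|_F\le1$. So there are at most $8p+1$ coordinates, all in $[-1,1]$. Partition the cube into cells of diameter $\varepsilon=L^{-15}$, and select one frame from each occupied cell. Do this for both patterns of widths. Treat the frames with $s=0$ separately, using only the coordinates $(U_n)_n$.

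For each pattern of ranks, also take an $\varepsilon$-net of the test projectors in operator norm. The nets are deterministic, and the number of pairs $(U,\Gamma)$ in them is at most $e^{C_*h}$, where $C_*=C_*(N)$. Put $t_*=(C_*+10)h$.

**Step 2: exceptional tasks at a net frame.** Fix a net frame. Let $R'\le7^NR$ be the rank of $\Pi$, and let $\Theta_k$ project onto the column space of $A_k\bar U$. The vector

$$w_k=A_ke_k+\sigma\zeta_k\sim N(0,\tau_k^2I_m)$$

is independent of $A_k\bar U$. When that matrix has full column rank,

$$u_k=\Theta_k^\perp w_k,\qquad\hat x_k(U)-x_k=\bar U(A_k\bar U)^\dagger w_k-e_k.\tag{10}$$

Call task $k$ *good* if

$$\sigma_{R'}(A_k\bar U)\ge\sqrt m/2,\qquad\|w_k\|^2\le2m\tau_k^2,\qquad\|u_k\|^2\ge m\tau_k^2/2.$$

Let $B$ contain the other tasks. By Lemma 8(a,b), tasks belong to $B$ independently, each with probability at most $e^{-c_0m}$ for an absolute constant $c_0$. Since $m\ge C_1\log K$ and $m(b+1)\ge C_0h$,

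$$\mathbb P(|B|>b)\le(Ke^{-c_0m})^{b+1}\le e^{-c_0C_0h/2}.$$

We fix $C_0=2(C_*+10)/c_0$, so that the right side is $e^{-t_*}$.

For a good task, (10) gives

$$\|\hat x_k-x_k\|^2\le\|e_k\|^2+4\|\Theta_kw_k\|^2/m\le9\omega^2.$$

The variables $\|\Theta_kw_k\|^2$ are independent with laws $\tau_k^2\chi^2_{R'}$. By Lemma 8(a), their sum is $O(R\sum_k\tau_k^2+h\omega^2)$ except with probability $4e^{-t_*}$. With (9), this proves (i) at the net frame.

**Step 3: the contribution of good tasks.** Also fix a net projector $\Gamma$ and a set $S$ of $K-b$ tasks. Condition on all pairs $(A_k\bar U,w_k)$. This determines $B$ and the $u_k$. A task with $\tau_k=0$ has $e_k=0$ and $\phi_k=0$, so it can be ignored.

For the other tasks, the rows of $A_k\Pi^\perp$ are conditionally independent Gaussians. Row $i$ has mean $w_{k,i}e_k/\tau_k^2$ and covariance $\Sigma_k=\Pi^\perp-e_ke_k^\top/\tau_k^2$. Since $\Pi g_k=0$ and $\langle u_k,w_k\rangle=\|u_k\|^2$,

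$$g_k=a_ke_k+\sqrt{v_k}\,Z_k,\qquad a_k=\frac{\|u_k\|^2}{m\tau_k^2},\qquad v_k=\frac{\|u_k\|^2}{m^2},\tag{11}$$

with independent $Z_k\sim N(0,\Sigma_k)$. For good tasks, $a_k\in[1/2,2]$ and $v_k\le2\tau_k^2/m$. Expanding the square gives

$$\phi_k=a_k^2\|\Gamma e_k\|^2+2a_k\sqrt{v_k}\langle\Gamma e_k,Z_k\rangle+v_k\big(\|\Gamma Z_k\|^2-\operatorname{tr}\Gamma\Sigma_k\big)-v_k\operatorname{tr}\Gamma(I-\Sigma_k).$$

Sum over $S\setminus B$, and call the sum of the first terms $\Phi$. Except with probability $6e^{-t_*}$, the other three sums are bounded in absolute value as follows.

- The second is a centered Gaussian of variance at most $8\omega^2\Phi/m$. It is at most $\Phi/2+8t_*\omega^2/m$.
- The third is $O\big(((qh\sum_k\tau_k^4)^{1/2}+h\omega^2)/m\big)$. This follows from Lemma 8(a), because $0\preceq\Gamma\Sigma_k\Gamma\preceq\Gamma$.
- The fourth is at most $2(R'+1)\sum_k\tau_k^2/m$.

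The at most $2b$ tasks outside $S\setminus B$ contribute at most $2b\omega^2$ to $\sum_k\|\Gamma e_k\|^2$. Hence (9) gives

$$\frac18\sum_k\|\Gamma e_k\|^2-C\eta\le\sum_{k\in S\setminus B}\phi_k\le6\sum_k\|\Gamma e_k\|^2+C\eta.\tag{12}$$

**Step 4: the contribution of any small set.** Remove the conditioning, and fix $B'\subseteq[K]$ with $|B'|\le b$. By Lemma 8(c), $\sum_{k\in B'}\|\Psi_k\|$ is at most twice the maximum of $\sum_{k\in B'}\pm f_k^\top\Psi_kf_k$ over at most $18^{mb}\le e^{3C_0h}$ choices of signs and unit vectors $f_k$. Each such sum is a signed sum of at most $6bq$ independent centered $\chi_1^2$ variables. Apply Lemma 8(a) at level $t_*+3C_0h$. Except with probability $4e^{-t_*}$,

$$\sum_{k\in B'}\|\Psi_k\|\lesssim\sqrt{bqh}+h.\tag{13}$$

By (8), there are at most $e^h$ choices for each of $S$ and $B'$. Also, Lemma 8(b) gives $\max_k(\|A_k\|+\|\zeta_k\|)\lesssim L^2$ except with probability $2e^{-t_*}$. By a union bound, this norm bound and the conclusions of Steps 2–4 hold for all net points and all sets $S,B'$ with probability at least $1-e^{-h}$.

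**Step 5: passage to all frames.** Given $(U,\Gamma)$, let $(U',\Gamma')$ be its representative in the nets, and set $B=B(U')$. We have $\|A_k(\bar U-\bar U')\|\lesssim L^2\varepsilon$, and $L\ge C_1$ is large. Hence $\sigma_{R'}(A_k\bar U)\ge\sqrt m/4$ for $k\notin B$.

If $s(U)=0$, all $e_k$ and $u_k$ vanish, and $\hat x_k(U)=x_k$ outside $B$. Both claims follow.

Suppose now that $s(U)>0$. We compare quantities at $(U,\Gamma)$ and $(U',\Gamma')$, each normalized by its own $s$. Since $H_{n,k}\preceq H_n$, we can write $X_{k,(n)}=F_nO_{n,k}$ with $\|O_{n,k}\|\le1$. By (7), $e_k/s$ is a sum of $N$ terms. The $n$-th term applies $P_1,\dots,P_{n-1}$ to the tensor with mode-$n$ unfolding $\sqrt K\,Y_nO_{n,k}$. This gives the first row below. The other rows follow in order from the definitions, (10) and Lemma 8(d).

| Quantity | Norm $\lesssim$ | Change $\lesssim$ |
|---|---|---|
| $e_k/s$ | $L$ | $L\varepsilon$ |
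| $w_k/s$ | $L^3$ | $L^3\varepsilon$ |
| $\Psi_k$ | $L^4$ | $L^4\varepsilon$ |
| $(A_k\bar U)^\dagger$ and $\Theta_k$, for $k\notin B$ | $1$ | $L^2\varepsilon$ |
| $u_k/s$ and $(\hat x_k-x_k)/s$, for $k\notin B$ | $L^3$ | $L^5\varepsilon$ |

After division by $s^2$, every term in (i) and (12) therefore changes by $O(L^{13}\varepsilon)=O(L^{-2})$. The ratios $\eta/s^2$ and $\omega^2/s^2$ depend only on $\sigma/s$ and change by $O(K\varepsilon)$. They are at least $1/L$ and $1$, respectively. It follows that (i), (12) and (13) hold at $(U,\Gamma)$ with larger constants, and that $\|u_k\|^2\le3m\omega^2$ for $k\notin B$.

Thus at most $b$ tasks have $\|u_k\|^2>3m\omega^2$, and none of them lies in $J$. By (13) and (9),

$$\sum_{k\in J\cap B}|\phi_k|\le\frac{3\omega^2}m\sum_{k\in B}\|\Psi_k\|\lesssim\eta.$$

Combining this with (12) for $S=J$ proves (ii). ∎

From now on we work on the event of Lemma 2. We also assume that every call to Range satisfies the conclusion of Lemma 7. Given the data and the past, a call in iteration $t$ fails with probability at most $\alpha/(N(t+2)^2)$. These probabilities sum to less than $\alpha$.

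### A.3 Expansion Part

**Lemma 3.** *An iteration started at $U$ satisfies $K\mathcal E(\tilde U)\lesssim\eta(U)$.*

*Proof.* Fix $n$ and put $\Sigma=\sum_kG_n(\Gamma_{n-1}e_k)$. Every mode-$n$ fiber of $\Gamma_{n-1}e_k$ lies in $\operatorname{range}H_n+\operatorname{range}U_n$. Hence $\operatorname{rank}\Sigma\le s:=2r_n$. For every projector $Q$ on $\mathbb R^{d_n}$ of rank at most $s$, Lemma 2(ii) gives

$$\tfrac18\operatorname{tr}(Q\Sigma)-C\eta\le\operatorname{tr}(QW_n)\le6\operatorname{tr}(Q\Sigma)+C\eta.\tag{14}$$

By the lower bound, fewer than $s$ eigenvalues of $W_n$ lie below $-C\eta/s$. Fewer than $2s$ eigenvalues exceed $C\eta/s$. Otherwise their eigenvectors would span a space meeting $\ker\Sigma$ in dimension at least $s$, contradicting the upper bound. So at most $3s=6r_n$ eigenvalues exceed $C\eta/s$ in absolute value, and Lemma 7 gives $\|V_n^\perp W_n\|\le2C\eta/s$.

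Let $Q$ project onto the range of $V_n^\perp\Sigma$. Then $\operatorname{rank}Q\le s$, $Q=QV_n^\perp$ and $\operatorname{tr}(Q\Sigma)=\operatorname{tr}(V_n^\perp\Sigma)$. Consequently $\operatorname{tr}(QW_n)\le2C\eta$, and (14) yields

$$\sum_k\|(\Gamma_{n-1}-\Gamma_n)e_k\|^2=\operatorname{tr}(V_n^\perp\Sigma)\le24C\eta.$$

The projectors $\Gamma_{n-1}-\Gamma_n$ are mutually orthogonal and sum to $\Gamma_N^\perp$. Hence $\sum_k\|\Gamma_N^\perp e_k\|^2\lesssim\eta$. Finally, $\Pi x_k+\Gamma_Ne_k$ lies in the range of $\bigotimes_n\tilde U_n$ and differs from $x_k$ by $\Gamma_N^\perp e_k$. ∎

### A.4 Pruning Part

The next lemma is deterministic and places no restriction on $z_k$ for $k\in B$.

**Lemma 4.** *Suppose that $|B|\le b$, $16b\nu\le K$ and*

$$\sum_{k\notin B}\|z_k-x_k\|^2+b\max_{k\notin B}\|z_k-x_k\|^2\le\xi.$$

*Then the projector $P$ produced by pruning in mode $n$ satisfies $\operatorname{tr}(P^\perp H_n)\le28\xi$.*

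*Proof.* Drop the index $n$, and let $E_k=G_n(z_k-x_k)$. A set as a subscript denotes summation over that set. We have $\hat H_k\preceq2H_k+2E_k$ and $H_k\preceq2\hat H_k+2E_k$.

Let $S$ omit at most $b$ tasks, and put $S'=S\setminus B$. Then $H_{S'}\succeq(1-2b\nu/K)H\succeq H/2$, so

$$H\preceq4\hat H_{S'}+4E_{S'}.\tag{15}$$

Suppose that $b\ge1$. For $k\in S'$,

$$\hat H_k\preceq\frac{2\nu}KH+2E_k\preceq\frac{\hat H_S+E_{S'}}{2b}+2E_k.$$

Therefore $\operatorname{score}(k,S)\le\operatorname{tr}E_{S'}/(2b)+2\operatorname{tr}E_k\le2\xi/b$.

The $b$ deleted tasks and a highest-scoring task of $S_b$ are distinct, so one of them is outside $B$. At that stage every score is at most $2\xi/b$. The same is then true of the selected set $S$. For any projector $Q$ and any $k\in S$, this gives

$$\operatorname{tr}(Q\hat H_k)\le\frac{\operatorname{tr}(Q\hat H_S)}{2b}+\frac{2\xi}b.$$

Sum over $S\cap B$ and rearrange to obtain

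$$\operatorname{tr}(Q\hat H_S)\le2\operatorname{tr}(Q\hat H_{S'})+4\xi.$$

This inequality also holds when $b=0$, since then $S=S'$.

Take $Q=(P_n^\star)^\perp$, for which $\operatorname{tr}(Q\hat H_{S'})=\operatorname{tr}(QE_{S'})\le\xi$. Since $P$ is a leading eigenprojector of $\hat H_S$, we get $\operatorname{tr}(P^\perp\hat H_S)\le6\xi$. Now (15) gives $\operatorname{tr}(P^\perp H)\le24\xi+4\xi$. ∎

### A.5 Completing the Proof

The frame $\tilde U$ contains $U^t$, so $\eta(\tilde U)\le\eta(U^t)$. By Lemma 2(i) at $\tilde U$ and Lemma 3, the hypothesis of Lemma 4 holds with $\xi\lesssim\eta(U^t)$. Lemma 1 then gives

$$\mathcal E(U^{t+1})\le\frac{28N\xi}K\le\frac{C_2}m\big(M_\nu\mathcal E(U^t)+M_1\sigma^2\big).$$

The constant $C_2$ does not grow with $C_1$. Taking $C_1\ge2C_2$ and iterating proves (4).

Suppose that $\sigma=0$ and the ranks are exact. Lemma 1 gives $\sigma_{\min}^2\|P_n^\perp U_n^\star\|^2\le K\mathcal E$, so $\Pi^t$ converges to $\Pi^\star=\bigotimes_nP_n^\star$. Almost surely, every $A_k$ is injective on the range of $\Pi^\star$. Hence $A_k\bar U^t$ has full column rank and a uniformly bounded pseudoinverse for large $t$. By (10), $\|\hat x_k(U^t)-x_k\|$ is then at most a fixed multiple of $\|e_k\|$, which decays as $\rho^{t/2}$. ∎

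## B Proof of Theorem 2

In this appendix, $m\ge C(R+\log(K/\alpha))$. The inputs of each operation are independent of its batches, and we condition on those inputs.

**Lemma 5.** *With probability at least $1-\alpha$, the output $z=\mathrm{Fit}(U)$ satisfies, for all $k$,*

$$\|z_k-x_k\|^2\lesssim\|e_k\|^2+\sigma^2\big(R+\log(K/\alpha)\big)/m.$$

*Proof.* Lemma 8(a,b) and a union bound give $\sigma_R(A_k\bar U)\ge\sqrt m/2$ and $\|\Theta_kw_k\|^2\lesssim(\sigma^2+\|e_k\|^2)(R+\log(K/\alpha))$ for all $k$. Substitute these bounds in (10). ∎

For a pilot $z$, redefine $\tau_k^2=\sigma^2+\|z_k-x_k\|^2$ and let $\tau=\max_k\tau_k$. Put $q_n=\operatorname{rank}Q_{-n}$ and

$$\gamma_n=\frac1m\Big(d_n\tau^2+\Big(d_nq_n\sum_k\tau_k^4\Big)^{1/2}\Big).$$

**Lemma 6.** *Suppose that $\|Q_n^\perp U_n^\star\|\le1/2$ and $\gamma_n\le c\sigma_{\min}^2$ for all $n$. With probability at least $1-C\alpha$, the projectors $P_n$ returned by $\mathrm{Sweep}(z,Q)$ satisfy*

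$$\|P_n^\perp H_nP_n^\perp\|\lesssim\frac{d_n\tau^2}m+\frac{\gamma_n^2}{\sigma_{\min}^2}.$$

*Proof.* **Step 1: a centered sub-Gaussian coupling.** Let $\delta_k=x_k-z_k$. The calculation leading to (11), with $\Pi=0$, gives

$$\tilde x_k-x_k=\beta_k\delta_k+\tau_k\sqrt{(1+\beta_k)/m}\,Z_k.$$

Here $1+\beta_k\sim\chi_m^2/m$, and $Z_k$ is an independent centered Gaussian with covariance at most $I$.

On the event $\{\beta_k>1\}$, replace $\beta_k$ by $\mathbb E[\beta_k\mid\beta_k>1]$. This preserves its zero mean. The density of $\chi_m^2/m$ has logarithmic derivative at most $-m/4$ on $[2,\infty)$, so the new value is at most $1+4/m\le2$. The modified variable therefore satisfies $\mathbb P(|\beta_k|>t)\le4e^{-cmt^2}$ for all $t>0$. Let $\xi_k$ be the resulting modified error. Integrating first over $Z_k$ gives

$$\mathbb Ee^{\langle v,\xi_k\rangle}\le e^{s_k^2\|v\|^2/2}\quad\text{for all }v,\qquad s_k^2=C\tau_k^2/m.\tag{16}$$

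Define $\xi_k'$ in the same way for the other batch. The probability that any replacement occurs is at most $2Ke^{-cm}\le\alpha$. We may thus work with the modified errors, which are independent.

**Step 2: two norm bounds.** Fix $n$. Let $X$ be the horizontal concatenation of the matrices $X_{k,(n)}Q_{-n}$. Form $Z$ and $Z'$ in the same way from $\xi_k$ and $\xi_k'$. The hypothesis on $Q$ gives

$$(3/4)^{N-1}H_n\preceq XX^\top\preceq H_n.$$

Write $X=FO^\top$, where $O$ has $r_n$ orthonormal columns, and put $\Xi=(Z+Z')O/2$.

For unit vectors $v,w$, (16) shows that $v^\top\Xi w$ is sub-Gaussian with variance proxy $C\tau^2/m$. By Lemma 8(c), $\|\Xi\|^2\lesssim d_n\tau^2/m$ except with probability $e^{-d_n}$.

Next, $v^\top ZZ'^\top w=\sum_k\langle f_k,f_k'\rangle$, where the vectors $f_k,f_k'$ are independent, lie in a space of dimension $q_n$, and satisfy (16). If $\theta^2s_k^4\le1/2$, then

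$$\mathbb Ee^{\theta\langle f_k,f_k'\rangle}\le\mathbb Ee^{\theta^2s_k^2\|f_k'\|^2/2}\le(1-\theta^2s_k^4)^{-q_n/2}\le e^{q_n\theta^2s_k^4}.$$

The middle inequality uses (16) and the identity $e^{\|a\|^2/2}=\mathbb E_ge^{\langle a,g\rangle}$ for standard Gaussian $g$. A Chernoff bound and Lemma 8(c) give $\|ZZ'^\top\|\lesssim\gamma_n$ except with probability $e^{-d_n}\le\alpha$.

**Step 3: perturbation.** The matrix passed to Range is

$$W=(F+\Xi)(F+\Xi)^\top+E,\qquad E=\operatorname{sym}(ZZ'^\top)-\Xi\Xi^\top,\qquad\|E\|\lesssim\gamma_n.$$

Thus $\sigma_{r_n+1}(W)\le\|E\|$, and Lemma 7 gives $\|P_n^\perp(F+\Xi)(F+\Xi)^\top\|\le3\|E\|$. For small $c$, we have $\sigma_{r_n}(F+\Xi)\gtrsim\sigma_{\min}$. It follows that $\|P_n^\perp F\|\lesssim\|\Xi\|+\gamma_n/\sigma_{\min}$. Since $H_n\preceq(4/3)^{N-1}FF^\top$, the lemma follows. ∎

*Proof of Theorem 2.* Write $d=d_{\max}$ and $\mathcal E=\mathcal E(U^T)$. Theorem 1 and the choice of $T$ give $\mathcal E\lesssim\sigma^2M_1/m\le\sigma^2$. By Lemmas 1 and 5, the first pilot satisfies

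$$\tau^2\lesssim\sigma^2+\nu\mathcal E,\qquad\sum_k\tau_k^2\lesssim K\sigma^2,\qquad\sum_k\tau_k^4\lesssim K(\sigma^4+\nu\mathcal E^2).\tag{17}$$

**First sweep.** Here $d_nq_n=D$, so

$$\gamma_n\lesssim\frac{K\sigma^2}m\Big[\frac dK+\sqrt{\frac DK}+\frac{M_1}m\Big(\frac{\nu d}K+\sqrt{\frac{\nu D}K}\Big)\Big].$$

We have $m\ge\nu h/K$ and $m\ge\sqrt{\nu qh/K}$. We also have $d\le h$ and $D\le qh$, and the ordering of the modes gives $qd^2\le hD$. With $a=\nu d/K+\sqrt{\nu D/K}$, these inequalities imply

$$Ra\le2mR,\qquad\frac hKa\le m\Big(\frac dK+\sqrt{\frac DK}\Big),\qquad\sqrt{\frac{qh}K}\,a\le2m\sqrt{\frac DK}.$$

Hence $\gamma_n\lesssim(K\sigma^2/m)(R+d/K+\sqrt{D/K})$. By (5), $\gamma_n/\sigma_{\min}^2$ is at most a small constant. Lemma 6 gives $\sigma_{\min}^2\|Q_n^\perp U_n^\star\|^2\lesssim\gamma_n$, so $\|Q_n^\perp U_n^\star\|\le1/2$ for all $n$.

**Second sweep.** Now $q_n=R/r_n$, so $\gamma_n$ is no larger than before. By (17), $\sum_k\tau_k^4\lesssim K\sigma^2\tau^2$. Therefore

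$$\frac{\gamma_n^2}{\sigma_{\min}^2}\lesssim\frac{d_n\tau^2}m\Big(\frac{d_n\tau^2}{m\sigma_{\min}^2}+\frac R{m\,\mathrm{SNR}}\Big)\lesssim\frac{d_n\tau^2}m.$$

Lemma 6 gives $\|P_n^\perp H_nP_n^\perp\|\lesssim d_n\tau^2/m$. Since $X_{k,(n)}=H_n^{1/2}(H_n^\dagger)^{1/2}X_{k,(n)}$, Lemma 1 shows that the resulting frame satisfies

$$\|e_k\|^2\le\sum_n\ell_{n,k}\|P_n^\perp H_nP_n^\perp\|\lesssim\frac{\tau^2\Lambda_k}m.\tag{18}$$

By (17) and (5), the right side is $O(\sigma^2(1+\nu M_1/m)\Lambda/m)=O(\sigma^2)$. Lemma 5 then shows that the pilot $z'$ has $\tau\lesssim\sigma$.

**Third sweep.** The pilot $z'$ also satisfies (17), so the preceding bounds apply with $\tau\lesssim\sigma$. We obtain $\|P_n^\perp H_nP_n^\perp\|\lesssim\sigma^2d_n/m$, which gives the second part of (6). Inequality (18) gives $\|e_k\|^2\lesssim\sigma^2\Lambda_k/m$, and Lemma 5 gives the first part. Since $e^{-h}\le\alpha$, the failure probabilities sum to $O(\alpha)$. ∎

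## C Proofs of the Lower Bounds

*Proof of Theorem 3.* We use Assouad's hypercube argument with factor perturbations, as in Anonymous (2026), and weight the coordinates by their effect on task $k$.

Choose $n$ to maximize $(d_n-r_n)\ell_{n,k}$. Write $H_n=FF^\top$ with $F\in\mathbb R^{d_n\times r_n}$, and put $O_j=F^\dagger X_{j,(n)}$. Then $\sum_jO_jO_j^\top=I$. After rotating $F$, we have $O_kO_k^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_{r_n})$ with $\sum_l\lambda_l=\ell_{n,k}$.

Let $U_\perp$ be an orthonormal basis of $\ker H_n$, and put $a=\sigma/(2\sqrt m)$. For $\Theta\in\{\pm1\}^{(d_n-r_n)\times r_n}$, define

$$X^\Theta_{j,(n)}=(F+aU_\perp\Theta)O_j,\qquad j\in[K].$$

This family lies in $\mathcal N$, because $\|aU_\perp\Theta F^\dagger\|\le a\sqrt p/\sigma_{\min}\le1/2$.

The Kullback–Leibler divergence between two families $x',x''$ is $m\sum_j\|x_j'-x_j''\|^2/(2\sigma^2)$. For sign matrices that differ in one entry, it equals $1/2$. By Pinsker's inequality, any estimate of a given entry of a uniform $\Theta$ is wrong with probability at least $1/4$.

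Let $\mathbf 1_{il}$ denote a matrix unit. The matrices $U_\perp\mathbf 1_{il}O_k$ are orthogonal, with squared Frobenius norms $\lambda_l$. Let $\hat\Theta_{il}$ be the sign of the corresponding inner product with $\hat X_{k,(n)}-X_{k,(n)}$. Then

$$\|\hat x_k-x_k^\Theta\|^2\ge Y:=a^2\sum_{i,l}\lambda_l\,\mathbb 1\{\hat\Theta_{il}\ne\Theta_{il}\}.$$

We have $0\le Y\le Y_*:=a^2(d_n-r_n)\ell_{n,k}$ and $\mathbb EY\ge Y_*/4$. Hence $\mathbb P(Y\ge Y_*/8)\ge1/7$. The choice of $n$ completes the proof. ∎

*Proof of Corollary 1.* Take $m$ large enough that (5) holds throughout $\mathcal F$ for batches of size $\lfloor m/10\rfloor$, and that $m\,\mathrm{SNR}\ge C(p/K+R+\log K)$. The upper bound follows from Theorem 2 and (2).

Under the second condition, Theorem 4 of Anonymous (2026) states that every estimator has worst-task squared error at least $c\sigma^2(R+\log K)/m$, with probability at least $1/16$, on some member of $\mathcal F$.

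For the remaining term, put $\theta=\min\{1,\kappa^2/K\}\ge1/K$. Give task $k$ the diagonal core with entries $\sigma_{\min}\sqrt{w_{ki}}$. Set $w_{k1}=\kappa^2/K$ for all $k$. For $i\ge2$, set

$$w_{1i}=\theta,\qquad w_{ki}=\frac{1-\theta}{K-1}\quad(k\ge2).$$

Every $H_n$ has nonzero eigenvalues $\sigma_{\min}^2(\kappa^2,1,\dots,1)$. Every $w_{ki}$ is at most $\kappa^2/K$, so the balance assumption holds with $\mu=1$ and $\mathcal N\subseteq\mathcal F$. Moreover, $\ell_{n,1}\ge(r-1)\theta$. Theorem 3 for task 1 gives the lower bound $c\sigma^2dr\theta/m$. ∎

*Proof of Proposition 1.* Scale the responses to have unit variance. Put $\theta=\beta/\sqrt{\beta^2+\sigma^2}$ and $v=\bigotimes_nv_n$, and let $\mathsf h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, one sample $(a,y)$ from a task with sign $\epsilon$ has likelihood ratio

$$\sum_{j\ge0}(\epsilon\theta)^j\,\mathsf h_j(y)\,\mathsf h_j(\langle a,v\rangle).$$

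Let $\mathcal L$ be the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $\Delta$. Let primes denote an independent copy of the parameters, and let $[w^j]$ extract a coefficient. Orthogonality gives

$$\mathbb E_{\mathbb Q}\mathcal L^2=\sum_{j\le\Delta/2}\theta^{2j}\,\mathbb E\langle v,v'\rangle^j\ [w^j]\prod_{k\le K_0}\mathbb E(1-\epsilon_k\epsilon_k'w)^{-m}.$$

Averaging over the signs removes the odd powers of $w$ from each factor. For $2i\le\Delta$, the coefficient of $w^{2i}$ in one factor is at most

$$\frac{(m+\Delta)^{2i}}{(2i)!}\le\frac{((m+\Delta)^2/2)^i}{i!}.$$

The coefficient in the product is therefore at most $(K_0(m+\Delta)^2/2)^i/i!$. Also, $\mathbb E\langle v,v'\rangle^{2i}\le((2i-1)!!)^N/D^i$ and $(2i-1)!!\le\min\{2^ii!,\Delta^i\}$. So the term with $j=2i$ is at most $\chi^i$, and $\mathbb E_{\mathbb Q}(\mathcal L-1)^2\le\chi/(1-\chi)$. The Cauchy–Schwarz inequality finishes the proof. ∎

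## D Technical Lemmas

The first lemma is a form of the range-finding bound of Halko et al. (2011).

**Lemma 7.** *With probability at least $1-Cd2^{-j}$, the output $V=\mathrm{Range}(W,s)$ satisfies $\|V^\perp W\|\le2\sigma_{s+1}(W)$. Here $\sigma_{s+1}(W)=0$ if $s\ge d$.*

*Proof.* Assume $s<d$. Write $W=O_1D_1O_1^\top+O_2D_2O_2^\top$, where $D_1$ contains the $s$ eigenvalues of largest magnitude. The matrices $\Omega_i=O_i^\top\Omega$ are independent and Gaussian. A unit vector $v\in\ker V$ satisfies $v^\top W^j\Omega=0$, so $v^\top O_1D_1^j=-v^\top O_2D_2^j\Omega_2\Omega_1^{-1}$. By Jensen's inequality,

$$\|Wv\|^j\le\|W^jv\|\le\sigma_{s+1}(W)^j\big(1+\|\Omega_2\|\|\Omega_1^{-1}\|\big).$$

By Lemma 8(b) and $\mathbb E\|\Omega_2\|\lesssim\sqrt d$, the last factor exceeds $2^j$ with probability at most $Cd2^{-j}$. ∎

**Lemma 8 (standard facts).**

*(a) (Laurent & Massart, 2000, Lemma 1, applied separately to positive and negative weights.) For independent standard Gaussians $g_i$, real weights $a_i$ and $t>0$,*

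$$\mathbb P\Big(\Big|\sum_ia_i(g_i^2-1)\Big|>4\|a\|_2\sqrt t+4\|a\|_\infty t\Big)\le4e^{-t}.$$

*(b) (Vershynin, 2012; Sankar et al., 2006.) Let $A$ be a standard Gaussian $m\times s$ matrix with $m\ge s$. Its singular values lie within $\sqrt s+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. If $m=s$, then $\mathbb P(\|A^{-1}\|\ge t)\le2.35\sqrt s/t$.*

*(c) (Vershynin, 2012.) The unit sphere of $\mathbb R^s$ has a $1/4$-net of size at most $9^s$. For such nets, $\|M\|\le2\max_{v,w}|v^\top Mw|$. For symmetric $M$, one may restrict to $v=w$.*

*(d) (Wedin, 1973.) If $A$ and $B$ have the same size and full column rank, then*

$$\|A^\dagger-B^\dagger\|\le\sqrt2\,\|A^\dagger\|\|B^\dagger\|\|A-B\|,\qquad\|AA^\dagger-BB^\dagger\|\le\|A^\dagger\|\|A-B\|.$$
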